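# Temporal Starvation under Static Channel Assignment in Geometric CSMA Networks: A Sharp Law for Worst-Case Traffic

Claude

*Autonomous unpublished manuscript*

*Abstract*— Channel assignment has been proposed as a remedy for temporal starvation in CSMA networks. We determine how much it can achieve when each link keeps one of $q$ channels and any subset of the links may be backlogged. We use the ideal CSMA model with exponential timers and access intensity $\rho$, in a $d$-dimensional cube whose side is $L$ sensing ranges. For $q\le d$, every geometric network has an assignment under which competing traps have depth $O(L^{d-q})$. If the link density is bounded, the relaxation time is at most $\rho^{O(L^{d-q})}$ for $\rho\ge2$. Thus $d$ channels give bounds that do not depend on the size of the network. We prove a matching converse for Poisson networks with sufficiently strong random shadowing, at a large but fixed density and access intensity. With high probability, *every* assignment of $q<d$ channels admits a backlog pattern with the following property: from a suitable initial state, some links with equilibrium throughput near $1/2$ receive almost no throughput for a time $\rho^{\Omega(L^{d-q})}$. In this worst-case sense, two channels are necessary and sufficient in the plane, and three in space. The converse rests on a topological inequality for the trajectories of the network.

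## I. INTRODUCTION

A link in a CSMA wireless network suffers from *temporal starvation* when its long-run throughput is good but it is almost silent over long stretches of time. Kai and Liew [1] traced this behavior to *traps*, groups of states that the network can leave only if many links fall idle together. They showed that, in a fixed network, the mean duration of a trap of depth $D$ is of order $\rho^D$ as the access intensity $\rho$ grows.

Their proposed remedy was to assign channels so that no deep trap remains [1, Section VII]. They illustrated this on small examples and left large networks for future study. Large networks raise two questions. Can a small number of channels remove deep traps at all, when it is far too small to remove contention? If deep traps remain, do they cause long starvation at a fixed value of $\rho$?

We answer both questions for geometric networks under worst-case traffic. This means that the assignment is chosen first and must work for every set of backlogged links. There are two contributions.

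1. We construct assignments of $q\le d$ channels that limit the depth of competing traps to $O(L^{d-q})$ and, at bounded density, the relaxation time to $\rho^{O(L^{d-q})}$. Any given assignment can be repaired in this way by moving an arbitrarily small fixed fraction of its links (Theorem 1).

2. We show that for $q<d$ no assignment does better in a typical dense network with random shadowing. The lower bound holds at a fixed, large $\rho$, however large the network is, and it applies to the throughputs of individual links (Theorem 2).

Each additional channel therefore removes exactly one power of $L$ from the starvation exponent. In three dimensions, the best achievable worst-case trap depth is of order $L^2$ with one channel, of order $L$ with two, and bounded with three.

**Related Work**

Slow transitions in single-channel CSMA have been quantified for complete partite graphs [2] and for grids [3]. These results concern a given contention graph. They do not limit channel assignment: a grid is bipartite, so two channels remove all of its contention. We know of no earlier lower bound on starvation in geometric networks that holds for every assignment.

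References [4], [5], [6] study frequency-agile CSMA, in which a link may change channel from packet to packet. That is a different protocol from the static assignment proposed in [1] and studied here.

Mixing-time bounds in terms of graph width appear in [7], [8], [9]. They contain a power of the number of vertices, which we remove for layered networks. Our assignment uses the shifting technique of Hochbaum and Maass [10].

Karasev [11] and Matdinov [12] proved that every $q$-coloring of a $d$-dimensional grid of side $n$, with diagonals, has a monochromatic component of size $\Omega(n^{d-q+1})$. Berger, Dvořák and Norin [13] proved that two colors in three dimensions leave a color class of unbounded treewidth. Neither size nor treewidth yields slow dynamics at fixed $\rho$, since both can come from long thin paths, which do not transmit order. We prove a different inequality, suited to the dynamics, by Gromov's filling method [14] in the form used in [11].

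Section II gives an overview, and Section III defines the model. Section IV presents the assignment and Section V the converse. Section VI concludes. The proofs are in the appendices.

## II. MOTIVATION AND OVERVIEW OF THE APPROACH

Cut the plane into strips one sensing range wide, and give the strips two channels alternately. Each channel then consists of separate, essentially one-dimensional networks. Such a network can change its activity pattern by moving a short gap of idle links along its length, so it has no deep competing trap.

In space, the same construction gives slabs. A gap that crosses a slab has length $L$. One might hope to do better with two interlocking scaffolds, or with an irregular assignment tailored to the network. The converse rules out all such designs. Its proof has three parts.

First, whatever the assignment, one can select two links $v^+,v^-$ on a common channel at almost every point $v$ of a lattice. Neighboring pairs on the same channel prefer to activate links of the same sign.

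Second, consider changing every sign from $+$ to $-$, on all $q$ channels, along arbitrary trajectories. A topological argument shows that the interfaces at some $2q$ moments combine into a *connected* set of size $\Omega(L^{d-q})$. Connectedness matters here. At fixed $\rho$ a positive fraction of the pairs is always idle, so a large interface is not unusual. A large connected one is exponentially rare.

Third, we show that if every link could escape starvation with appreciable probability, these separate escapes could be assembled into a global change of sign with no such interface.

## III. SYSTEM MODEL

### A. The ICN model

We use the ideal CSMA network (ICN) of [1], with exponential timers. The links are the vertices of a contention graph, and a state $s$ is an independent set of active links. An active link turns off at rate $1$. An idle link with no active neighbor turns on at rate $\rho$. The process is reversible, with stationary law $\pi(s)\propto\rho^{|s|}$. The equilibrium throughput of link $i$ is $Th_i=\pi\{s:i\in s\}$.

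### B. Traps and relaxation time

Delete from the state-transition diagram all states with fewer than $l$ active links. Following [1], a *trap* is a component of the remaining diagram that contains a state with more than $l$ active links. Its largest states are its *roots*. Its *depth* is the size of a root minus $l$.

We call a trap *competing* if some maximum independent set lies outside it. Any other trap has probability tending to one as $\rho\to\infty$, so it describes the equilibrium itself. Let $D$ be the largest depth of a competing trap, with $D=0$ if there is none.

The *relaxation time* is
$$t_{\rm rel}=\sup_f\frac{\operatorname{Var}_\pi f}{\mathcal E(f)},\qquad \mathcal E(f)=\sum_s\pi(s)\sum_{i\in s}\big(f(s)-f(s\setminus i)\big)^2 .$$
It controls temporal starvation. In equilibrium, the covariance of a link's activity at lag $t$ is at most $Th_i\,e^{-t/t_{\rm rel}}$. Chebyshev's inequality then gives
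$$\Pr\{\text{throughput of link } i \text{ over }[0,T]\le Th_i/2\}\le \frac{8\,t_{\rm rel}}{T\cdot Th_i}. \tag{1}$$
For any initial state $s$ and any set of states $E$, we also have the standard bound [15, Chapters 12 and 20]
$$\big|\Pr\nolimits_s\{s(t)\in E\}-\pi(E)\big|\le \pi(s)^{-1/2}e^{-t/t_{\rm rel}}. \tag{2}$$

### C. Geometric networks and channel assignments

Each link has a position in $[0,L]^d$. Fix $r_0\in(0,1]$. A network is *geometric* if links within distance $r_0$ are always adjacent and links farther apart than $1$ are never adjacent. Intermediate pairs are unrestricted. The case $r_0=1$ is the usual model with a sharp carrier-sensing range.

A *channel assignment* $\chi$ gives each link one of $q$ channels. Links on different channels do not contend. A *backlog pattern* is a set $B$ of links that always have packets, while the other links are silent. We write $D(\chi,B)$ and $t_{\rm rel}(\chi,B)$ for the resulting network.

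For the converse we use a *shadowed Poisson network*. The positions form a Poisson process of intensity $\lambda$. Links at $x$ and $y$ are adjacent with probability $p(|x-y|)$, independently over pairs. The graph is drawn once and does not change. The function $p$ is nonincreasing, equals $1$ on $[0,r_0]$, vanishes beyond $1$, and satisfies
$$0<p(r_2)\le p(r_1)<1\quad\text{for some } r_1,r_2 \text{ with } r_2>\sqrt d\,r_1. \tag{3}$$
Such a network is geometric.

## IV. REMOVING DEEP TRAPS BY CHANNEL ASSIGNMENT

Let $m$ be the largest number of links in a unit cube, and let $g=\lceil\sqrt d/r_0\rceil^d$.

***Theorem 1:*** Let $1\le q\le d$, let $K\ge q$ be an integer, and put
$$A=gK^{q-1}(L+1)^{d-q}.$$
Take any geometric network, any assignment $\chi_0$ of $q$ channels, and any nonnegative weights on the links. There is an assignment $\chi$ that differs from $\chi_0$ on at most a fraction $(q-1)/K$ of the total weight, such that for every $B$ and every $\rho\ge1$,
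$$D(\chi,B)\le 4A,\qquad t_{\rm rel}(\chi,B)\le(1+m\rho)^{10A}.$$
The second bound also holds if the links have different access intensities, each at most $\rho$.

***Proof:*** See Appendix A.

For $q=d$, the number $A$ does not depend on $L$. The depth bound does not depend on the density either. At bounded density, (1) shows that a link in equilibrium is unlikely to get less than half its throughput over a long window, and the required window length does not grow with $L$. From an arbitrary initial state, (2) adds a burn-in time of $O(t_{\rm rel}\,|B|\log(1+\rho))$.

The repair costs little capacity. Take as weights the throughputs of any schedule that is feasible under $\chi_0$. The same schedule, restricted to the links that were not moved, is feasible under $\chi$.

## V. STARVATION THAT NO ASSIGNMENT CAN REMOVE

### A. The converse

***Theorem 2:*** Let $1\le q<d$ and let $p$ satisfy the assumptions of Section III-C. There are positive constants $\gamma,\lambda_0,\rho_0,L_0$, depending only on $d$ and $p$, such that the following holds for $\lambda\ge\lambda_0$ and $L\ge L_0$.

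With probability at least $1-\exp(-\gamma L^{d-q})$, every assignment $\chi$ of $q$ channels to the shadowed Poisson network admits a backlog pattern $B=B^+\cup B^-$, on a single channel, with these properties.

(a) The disjoint sets $B^+$ and $B^-$ are the only maximum independent sets. They are roots of two competing traps of depth at least $\gamma L^{d-q}$.

(b) For every $\rho\ge\rho_0$, each link of $B$ has equilibrium throughput at least $\frac12-\rho^{-\gamma}$. Yet if the network starts in state $B^+$, then at least $\gamma L^{d-q}$ links $i\in B^-$ satisfy
$$\Pr\{i\text{ is active at time }t\}\le\rho^{-\gamma}\qquad\text{for all } t\le\rho^{\gamma L^{d-q}}.$$

(c) For every $\rho\ge\rho_0$, we have $t_{\rm rel}(\chi,B)\ge\rho^{\gamma L^{d-q}}$.

(d) The state $B^+$ has stationary probability $\frac12-O(L^d/\rho)$.

***Proof:*** See Appendices B and C.

Neither the density nor the access intensity has to grow with $L$. The assignment may use complete knowledge of the contention graph and unlimited computation.

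***Corollary 1:*** Fix $q<d$ and $\lambda\ge\lambda_0$. With probability tending to one as $L\to\infty$, the shadowed Poisson network satisfies, for all $\rho\ge\rho_0$,
$$\min_\chi\max_B D(\chi,B)=\Theta(L^{d-q}),\qquad \min_\chi\max_B t_{\rm rel}(\chi,B)=\rho^{\Theta(L^{d-q})}.$$
The implied constants depend only on $d$, $p$ and $\lambda$. With $d$ channels, the first quantity is $O(1)$.

***Proof:*** The lower bounds follow from Theorem 2. The depth bounds follow from Theorem 1. The upper bound on $t_{\rm rel}$ is proved at the end of Appendix A. □

### B. Scope of the converse

The pattern $B$ depends on $\chi$. Theorem 2 therefore makes no claim about assignments that need to work only when all links are backlogged. Condition (3) is used in the proof, so the sharp-range model is covered by Theorem 1 but not by Theorem 2. Finally, part (b) starts from the root of a trap. Part (d) shows that this state is typical when $\rho\gg L^d$, but we do not claim that it is typical at fixed $\rho$.

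## VI. CONCLUSION

Under worst-case traffic, the number of channels needed to keep traps shallow in a dense shadowed network equals the dimension of the deployment. With $q<d$ channels, the best achievable worst-case relaxation time is $\rho^{\Theta(L^{d-q})}$, and a simple periodic construction attains it. The converse remains open for fully backlogged networks and for the sharp-range model.

## APPENDIX A: PROOF OF THEOREM 1

Step 1 bounds the relaxation time of a layered network. Step 2 constructs an assignment whose components are layered. Step 3 deduces the depth bound.

### 1. Layered networks

Allow link-dependent intensities $\rho_i$, and write $\rho^s=\prod_{i\in s}\rho_i$, so that $\pi(s)\propto\rho^s$. The *partition function* of a set of links is the sum of $\rho^s$ over its independent subsets.

**Lemma 1:** Suppose the links are divided into layers $U_1,\dots,U_M$, with edges only within a layer or between consecutive layers. Suppose each layer has partition function at most $Z$ and no independent set larger than $A$. Then $t_{\rm rel}\le36AZ^4$.

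**Proof:** Let $\mathcal E_j$ be the part of $\mathcal E$ that comes from links in $U_j$. We first use a path argument as in [7] to prove
$$\operatorname{Var}f\le2MAZ^3\,\mathcal E(f). \tag{A1}$$

Put $\nabla_jf(s)=f(s)-f(s\setminus U_j)$. Remove the at most $A$ links of $s\cap U_j$ one at a time, in a fixed order. A given step from a state $s'$ is used only by states $s'\cup u$ with $u\subseteq U_j$ independent, and these have total probability at most $Z\pi(s')$. By Cauchy–Schwarz,
$$E_\pi(\nabla_jf)^2\le AZ\,\mathcal E_j(f).$$

Let $X,X'$ be independent samples from $\pi$. For $0\le j\le M+1$, let $Y_j$ agree with $X'$ before layer $j$, be empty on layer $j$, and agree with $X$ after it. Since $Y_j\setminus U_{j+1}=Y_{j+1}\setminus U_j$, telescoping gives
$$f(X)-f(X')=\sum_{j=1}^M\big[\nabla_jf(Y_{j-1})-\nabla_jf(Y_{j+1})\big].$$

Let $Z_<$, $Z_>$ and $Z_{\rm all}$ be the partition functions of the layers before $j$, the layers after $j$, and all layers. Then $Z_<Z_>\le Z_{\rm all}$. If $u$ lies before layer $j$ and $u'$ after it, then
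$$\Pr\{Y_j=u\cup u'\}\le\frac{\rho^uZZ_>}{Z_{\rm all}}\cdot\frac{\rho^{u'}ZZ_<}{Z_{\rm all}}\le Z^2\pi(u\cup u').$$
Apply Cauchy–Schwarz to the $2M$ terms, and use $\operatorname{Var}f=\frac12E(f(X)-f(X'))^2$. This proves (A1).

We now remove the factor $M$. Let $\ell=\lceil8Z\rceil\le9Z$. Consider the block dynamics that, for each integer interval $I$ of length $\ell$ meeting $[1,M]$, resamples the layers in $I$ at rate $1$. Use the path metric in which two states are at distance $1$ if they differ in exactly one layer.

Suppose two states differ only in layer $j$. Each of the $\ell$ blocks containing $j$ removes the difference. At most two other blocks border on $j$. In such a block, sample the layers in order, moving away from $j$. Given any configuration of the other layers, a layer is empty with probability at least $1/Z$. We can therefore make each layer empty in both copies with probability at least $1/Z$, and couple the copies identically once this has happened.

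The expected number of new differing layers is at most $Z$. Each adds at most $2$ to the distance, since it can be emptied and refilled. The expected distance thus contracts at rate at least $\ell-4Z\ge\ell/2$. By path coupling, and because a contracting coupling bounds the spectral gap [15, Theorems 14.6 and 13.1],
$$\operatorname{Var}f\le\frac2\ell\sum_IE\operatorname{Var}_If .$$
Here $\operatorname{Var}_I$ is the variance conditional on the layers outside $I$. Each conditional law belongs to a layered network with at most $\ell$ layers, so (A1) applies to it. Each layer lies in $\ell$ blocks. Hence $\operatorname{Var}f\le4\ell AZ^3\mathcal E(f)\le36AZ^4\mathcal E(f)$. □

### 2. The assignment

Choose a shift $h\in\{0,\dots,K-1\}$. Declare channel $c$ *barred* at $x$ if
$$\lfloor x_j\rfloor\equiv c+h\pmod K\quad\text{for some }j\le q-1.$$
Since $K\ge q$, each of these $q-1$ coordinates bars at most one channel. Some channel is therefore allowed everywhere. A link keeps its channel unless that channel is barred at its position, in which case it takes any allowed channel. Each link is moved for at most $q-1$ of the $K$ shifts, so some shift moves at most a fraction $(q-1)/K$ of the weight.

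The values of $\lfloor x_j\rfloor$ at adjacent links differ by at most $1$. Within a connected component of one channel, each of $\lfloor x_1\rfloor,\dots,\lfloor x_{q-1}\rfloor$ is therefore confined to fewer than $K$ consecutive values.

Divide the component into layers according to $\lfloor x_d\rfloor$. A layer meets at most $K^{q-1}(L+1)^{d-q}$ unit cubes. Each unit cube splits into $g$ cubes of diameter at most $r_0$, and the links in each of these form a clique. So a layer is covered by $A$ cliques, and its partition function is at most $(1+m\rho)^A$.

Different components evolve independently. Lemma 1 now gives
$$t_{\rm rel}(\chi,B)\le36A(1+m\rho)^{4A}\le(1+m\rho)^{10A}. \tag{A2}$$

### 3. Trap depth

Let $Tr$ be a competing trap of depth $D$, obtained by truncating at level $l$. Only states of size $l$ have transitions out of $Tr$. Hence $\mathcal E(1_{Tr})=O(\rho^{-D}\pi(Tr))$ as $\rho\to\infty$. The complement of $Tr$ contains a maximum independent set, so its probability stays bounded away from zero. It follows that $t_{\rm rel}=\Omega(\rho^D)$. Comparison with the first inequality in (A2) gives $D\le4A$. □

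*Upper bound in Corollary 1.* Take $K=q$. Every layer lies in one of polynomially many fixed boxes of volume at most $A$, and $A\ge L$. By the Poisson tail bound, with probability tending to one each box holds at most $2\lambda A$ links. The inequality of arithmetic and geometric means then gives $Z\le(1+2\lambda\rho)^A$. Apply Lemma 1. □

## APPENDIX B: A TOPOLOGICAL INEQUALITY FOR SWEEPS

Let $\Lambda=\{0,\dots,n-1\}^d$. Two sites are *adjacent*, written $u\sim v$, if $\|u-v\|_\infty=1$. Connectedness of sets of sites always refers to this relation.

For $S\subseteq H\subseteq\Lambda$, let $\partial_HS$ be the set of sites of $H\setminus S$ that are adjacent to $S$. A *sweep* in $H$ is a sequence $\emptyset=S(0),S(1),\dots,S(J)$ of subsets of $H$ in which consecutive sets differ in at most one site. Sites may be removed as well as added. The sweep is *complete* if $S(J)=H$. We put $S(j)=S(J)$ for $j>J$.

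**Lemma 2:** Let $1\le q<d$. There is a constant $M_*$, depending only on $d$, with the following property. Let $V_1,\dots,V_q$ partition $\Lambda$, and let $S_c$ be a complete sweep in $V_c$ for each $c$. Put
$$\Gamma_c(j)=\partial_{V_c}S_c(j)\cup\big(S_c(j)\triangle S_c(j+1)\big).$$
Then some union of at most $2q$ of the sets $\Gamma_c(j)$ contains a connected set of at least $n^{d-q}/M_*$ sites.

Let $\mathcal Q$ be the cubical complex on $[0,n-1]^d$ with vertex set $\Lambda$. Cochains have coefficients in $\mathbb Z_2$. We write $\delta$ for the coboundary and $|z|$ for the size of the support of $z$. The next lemma is a cochain form of [11, Lemma 2.3].

**Lemma 3:** Every cocycle $z$ of positive degree on $\mathcal Q$ equals $\delta w$ for some $w$ with $|w|\le dn|z|$.

**Proof:** We use induction on $d$. For $d=0$ we have $z=0$.

Cells have the form $\{i\}\times\kappa$ or $e\times\kappa$, where $e$ is a unit edge in the first coordinate. Choose a slice $x_1=i_0$ on which the restriction $z'$ of $z$ satisfies $|z'|\le|z|/n$. Let $w_1(\{i\}\times\kappa)$ be the sum of $z(e\times\kappa)$ over the edges $e$ between $i_0$ and $i$, and let $w_1(e\times\kappa)=0$. Then $|w_1|\le n|z|$.

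The cocycle $z+\delta w_1$ vanishes on all cells $e\times\kappa$. It is therefore the same on every slice, and so it equals $z'$ on every slice. By induction, $z'=\delta w'$ with $|w'|\le(d-1)|z|$. Let $w_2$ be a copy of $w'$ on every slice, and zero on the other cells. Then $w=w_1+w_2$ works. □

**Proof of Lemma 2:** Step 1 encodes the sweeps in a continuous map. Step 2 turns its zero set into a family of cochains. Step 3 fills these cochains, one connected piece at a time.

### 1. A map of degree one

By repeating sets, give all the sweeps a common length $J$. Let $\xi_v(x)=\prod_i\max(0,1-|x_i-v_i|)$. These functions sum to $1$ on $\mathcal Q$. If $\xi_v(x)>0$, then $v$ is a vertex of every cell containing $x$. Put $\varphi_c=\sum_{v\in V_c}\xi_v$.

For $v\in V_c$, let $u_v(t)$ be the piecewise linear interpolation of $j\mapsto1\{v\in S_c(j)\}$. For $s\ge0$, define
$$h_c(x,s)=\frac1{\varphi_c(x)}\sum_{v\in V_c}\xi_v(x)\,u_v\big(s\varphi_c(x)\big),$$
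with $h_c=0$ where $\varphi_c=0$. This function is continuous, because $0\le h_c\le s\varphi_c$. Let $h=\max_ch_c$. Then $h(x,0)=0$. Also $h(x,qJ)=1$, because some $\varphi_c(x)\ge1/q$.

Let $P=[-1,2]^{q-1}\times[0,qJ]$, with points $(y,s)$. Define $F:\mathcal Q\times P\to\mathbb R^q$ by
$$F(x,y,s)=\big(y_1-\varphi_1(x),\ \dots,\ y_{q-1}-\varphi_{q-1}(x),\ h(x,s)-\tfrac12\big).$$
The $i$th coordinate of $F$ is negative on the lower $i$th face of $P$ and positive on the upper one. So for each $x$, the map $F(x,\cdot):(P,\partial P)\to(\mathbb R^q,\mathbb R^q\setminus0)$ has degree one.

Put $y_q=1-y_1-\dots-y_{q-1}$ and $t_c=sy_c$. Subdivide $P$ by a grid so fine that each $t_c$ varies by less than $1$ on each closed cell $\tau$. Let $\Gamma(\tau)$ be the union of the sets $\Gamma_c(j)$, over all $c$ and all values $j\ge0$ that $\lfloor t_c\rfloor$ takes on $\tau$. This is a union of at most $2q$ sets. If $\tau'\subseteq\tau$, then $\Gamma(\tau')\subseteq\Gamma(\tau)$. We claim:

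(B1) If $F$ has a zero in a closed cell $\kappa\times\tau$, then $\kappa$ has a vertex in $\Gamma(\tau)$.

At such a zero, $y_c=\varphi_c(x)$ for all $c$, and $h_c(x,s)=\frac12$ for some $c$. For this $c$, let $j=\lfloor t_c\rfloor$. The sites $v\in V_c$ with $\xi_v(x)>0$ are vertices of $\kappa$, and a weighted average of their values $u_v(t_c)$ equals $\frac12$.

If one of these sites lies in $S_c(j)\triangle S_c(j+1)$, the claim holds. Otherwise $u_v(t_c)=1\{v\in S_c(j)\}$ for all of them, so both values $0$ and $1$ occur. The vertices of a cell are mutually adjacent, so one of these sites lies in $\partial_{V_c}S_c(j)$. This proves (B1).

### 2. A family of cochains

The closed cells of $\mathcal Q\times P$ that contain no zero of $F$ form a subcomplex $Y\supseteq\mathcal Q\times\partial P$. Pull back the generator of $H^q(\mathbb R^q,\mathbb R^q\setminus0;\mathbb Z_2)$ by $F$. Represent the resulting class in $H^q(\mathcal Q\times P,Y;\mathbb Z_2)$ by a cellular cocycle $\Omega$ that vanishes on $Y$.

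For a $j$-cell $\tau$ of $P$, define a $(q-j)$-cochain on $\mathcal Q$ by $\Omega_\tau(\kappa)=\Omega(\kappa\times\tau)$. Then
$$\delta\Omega_\tau=\sum_{\tau'\text{ facet of }\tau}\Omega_{\tau'},\qquad \Omega_\tau=0\ \text{ for }\tau\subseteq\partial P,\qquad\sum_{\dim\tau=q}\Omega_\tau=\mathbf 1. \tag{B2}$$
The first identity is the cocycle condition. The last, in which $\mathbf 1$ is the constant $0$-cochain, expresses that the degree is one at every vertex.

For each connected component $R$ of $\Gamma(\tau)$, let $\Omega_{\tau,R}$ be the restriction of $\Omega_\tau$ to the cells having a vertex in $R$. No cell has vertices in two components. By (B1), therefore, $\Omega_\tau=\sum_R\Omega_{\tau,R}$. Also $|\Omega_{\tau,R}|\le3^d|R|$.

Write $(\tau',R')\prec(\tau,R)$ if $\tau'$ is a facet of $\tau$ and $R'$ is a component of $\Gamma(\tau')$ contained in $R$. Restricting the first identity of (B2) to the cells with a vertex in $R$ gives
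$$\delta\Omega_{\tau,R}=\sum_{(\tau',R')\prec(\tau,R)}\Omega_{\tau',R'}. \tag{B3}$$

### 3. Filling

By induction on $j=\dim\tau$, define
$$z_{\tau,R}=\Omega_{\tau,R}+\sum_{(\tau',R')\prec(\tau,R)}w_{\tau',R'}.$$
When $j<q$, let $w_{\tau,R}$ be the cochain that Lemma 3 provides for $z_{\tau,R}$.

We must check that $z_{\tau,R}$ is a cocycle. By (B3), its coboundary is the sum of $w_{\tau'',R''}$ over all chains $(\tau'',R'')\prec(\tau',R')\prec(\tau,R)$. A face $\tau''$ of codimension two lies in exactly two facets $\tau'$, and $R''$ determines $R'$ for each of them. Every term thus appears twice, and the sum is zero.

The cell $\tau$ has $2j$ facets, and the components $R'$ belonging to one facet are disjoint subsets of $R$. Induction gives
$$|z_{\tau,R}|\le M_jn^j|R|,\qquad M_0=3^d,\quad M_j=3^d+2jd\,M_{j-1}.$$
Induction also shows that $z_{\tau,R}$ and $w_{\tau,R}$ vanish when $\tau\subseteq\partial P$.

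Now sum $z_{\tau,R}$ over all $q$-cells $\tau$ and all $R$. Each interior facet belongs to two $q$-cells, so the terms $w$ cancel. By (B2), the sum is $\mathbf 1$. Hence some $z_{\tau,R}$ is a nonzero $0$-cocycle. A $0$-cocycle is constant, so
$$n^d=|z_{\tau,R}|\le M_qn^q|R|.$$
The lemma follows with $M_*=M_d$. □

## APPENDIX C: PROOF OF THEOREM 2

Step 1 introduces a measure of size for interfaces. Step 2 finds the pattern $B$, and Step 3 identifies its traps. Step 4 shows that idle sites stay sparse. Step 5 finds the starving links, and Step 6 completes the proof.

### 1. Sparse sets

By (3), we can choose $\alpha>\beta>0$ with
$$\beta\sqrt d\le r_0,\qquad\alpha-\beta\ge r_1,\qquad(\alpha+\beta)\sqrt d\le r_2.$$
Put $n=\lfloor L/\alpha\rfloor$ and $\Delta=3^d$, and let
$$k=\lfloor n^{d-q}/M_*\rfloor,\qquad r=\lfloor k/(20q)\rfloor.$$
Thus $r=\Theta(L^{d-q})$. Take $L_0$ so large that $r\ge4$, $k\le40dr$ and $n^d\le2^{r/2}$.

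For $W\subseteq\Lambda$, define
$$\|W\|=\max\{|W\cap R|:\ R\subseteq\Lambda\text{ connected},\ |R|=k\}.$$
This quantity is monotone and subadditive, and $\|W\|\le|W|$. The *width* of a sweep $S$ in $H$ is $\max_j\|\partial_HS(j)\|$.

There are at most $n^d(e\Delta)^k$ connected sets of size $k$, and each has at most $2^k$ subsets. Put $\varepsilon_0=\frac14(2e\Delta)^{-40d}$. If a random set $W$ satisfies $\Pr\{S\subseteq W\}\le\varepsilon^{|S|}$ for all $S$, then a union bound gives
$$\Pr\{\|W\|\ge r\}\le\Big(\frac{\varepsilon}{2\varepsilon_0}\Big)^r. \tag{C1}$$

### 2. The backlog pattern

Attach to each site $v\in\Lambda$ the box $\alpha v+[0,\beta]^d$. Let $p_0=\min(p(r_2),1-p(r_1))$. The links in one box form a clique. Two links in different boxes are nonadjacent with probability at least $p_0$. Two links in the boxes of adjacent sites are adjacent with probability at least $p_0$.

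Call two distinct sites *near* if their boxes are within distance $1$. Each site is near at most $J_0=J_0(d,\alpha,\beta)$ others. Put
$$\theta=\frac{(p_0/2)^{2J_0}}{d(2J_0+2)},$$
and let $m_0\ge1/\theta$ be a large integer. If the box of $v$ contains at least $m_0$ links, let $X_v$ consist of the first $m_0$ in lexicographic order of position.

Call a near pair $u,v$ *irregular* if there are $Y\subseteq X_u$ and $Y'\subseteq X_v$, both of size at least $\theta m_0$, such that one of the following holds:

- less than a fraction $p_0/2$ of the pairs in $Y\times Y'$ are nonadjacent;
- $u\sim v$, and less than a fraction $p_0/2$ of these pairs are adjacent.

Given the positions, Hoeffding's inequality bounds the probability of this by $2\cdot4^{m_0}\exp(-p_0^2\theta^2m_0^2/2)$.

Call a site *defective* if its box has fewer than $m_0$ links or it belongs to an irregular pair. Let $\Xi$ be the set of defective sites. By choosing first $m_0$ and then $\lambda_0$ large, we make the probability of a defect at most $\varepsilon_0^{(J_0+1)^2}$.

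Whether $v$ is defective depends only on the links in its own box and in near boxes. Every set $S$ therefore contains at least $|S|/(J_0+1)^2$ sites whose defects are mutually independent. So $\Pr\{S\subseteq\Xi\}\le\varepsilon_0^{|S|}$, and (C1) gives $\|\Xi\|\le r$ with probability at least $1-2^{-r}$. Fix a network with this property. It does not depend on the assignment.

Now let $\chi$ be arbitrary. Color each nondefective site $v$ with a most frequent channel in $X_v$, and color the defective sites arbitrarily. Let $V_1,\dots,V_q$ be the color classes.

**Lemma 4:** For some $c$, some component $H$ of $V_c\setminus\Xi$ has no complete sweep of width at most $4r$.

**Proof:** Suppose otherwise. For each $c$, sweep the components of $V_c\setminus\Xi$ one after another, and then add the sites of $V_c\cap\Xi$ one at a time. This is a complete sweep in $V_c$ of width at most $5r$. By Lemma 2, a connected set of exactly $k$ sites is covered by at most $2q$ sets $\Gamma_c(j)$. Hence $k\le2q(5r+1)\le k/2+2q$. This is false, because $k\ge20q$. □

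Fix this $c$ and $H$.

**Lemma 5:** There are distinct links $v^+,v^-\in X_v$ for $v\in H$, all on channel $c$, such that the edges among them are exactly the pairs $u^+v^-$ with $u=v$ or $u\sim v$.

**Proof:** We use greedy embedding, as in [16]. Treat the symbols $v^\pm$ as targets, to be placed one at a time. The initial candidates for $v^\pm$ are the links of $X_v$ on channel $c$. There are at least $m_0/d$ of them.

When a target is placed, each unplaced target at a near site keeps only those candidates that have the required relation, edge or non-edge, to the chosen link. We ensure that it keeps at least a fraction $p_0/2$ of its candidates. This happens at most $2J_0$ times to each target, so every target always has at least $(2J_0+2)\theta m_0$ candidates.

Consider the next target, at a site $v$. Since $v$ is in no irregular pair, each unplaced target at a near site rules out fewer than $\theta m_0$ links of $X_v$. One further link may already be used at $v$. At most $2J_0\theta m_0+1$ candidates are excluded, so a valid choice remains.

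Links at the same site are automatically adjacent. Links at distinct sites that are not near are automatically nonadjacent. □

Let $B^\pm=\{v^\pm:v\in H\}$.

### 3. The traps

A state of $B$ corresponds to a map $\sigma:H\to\{-1,0,+1\}$ in which adjacent sites never have opposite signs. Here $\sigma_v=\pm1$ means that $v^\pm$ is active. This is the lattice Widom–Rowlinson model [17].

Let $\omega=\{v:\sigma_v=0\}$ be the set of *vacant* sites, and let $S^-=\{v:\sigma_v=-1\}$. The sign is constant on each component of $H\setminus\omega$, so $\partial_HS^-\subseteq\omega$. Along any trajectory that starts in $B^+$, the sets $S^-$ form a sweep.

Since $H$ is connected, $B^+$ and $B^-$ are the only maximum independent sets. By Lemma 4, every path from $B^+$ to $B^-$ passes through a state with more than $4r$ vacant sites. In particular, $|H|>4r$. Truncating at level $l=|H|-4r$ puts $B^+$ and $B^-$ in different traps, each of depth $4r$. This proves (a).

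### 4. Vacant sites stay sparse

Put $\varepsilon=2^\Delta/\rho$. Take $\rho_0$ so large that $2\varepsilon/\varepsilon_0\le\rho^{-1/2}$ for all $\rho\ge\rho_0$. By an *$\varepsilon$-sample* we mean a random subset that contains each site independently with probability $\varepsilon$.

**Lemma 6:** Both under $\pi$, and at each time $t$ when started from $B^+$, the set $\omega$ is stochastically dominated by an $\varepsilon$-sample of $H$.

**Proof:** Order the states coordinatewise. Give each site four Poisson clocks, one for each of the moves $-1\to0$, $0\to+1$, $+1\to0$ and $0\to-1$. Running two copies with the same clocks preserves the order. The semigroup therefore maps increasing functions to increasing functions.

The initial density with respect to $\pi$ is increasing, because $B^+$ is the top state. By reversibility, the density at time $t$ is also increasing, an observation used in [18]. It thus suffices to treat a law $\mu$ with an increasing density with respect to $\pi$.

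Fix a site $v$, and fix which of the other sites are vacant. Given $\sigma$ with $\sigma_v=0$, change to $+1$ every negative component adjacent to $v$, and then set $\sigma_v=+1$. The result $\tilde\sigma$ is a valid state. It satisfies $\tilde\sigma\ge\sigma$ and $\pi(\tilde\sigma)=\rho\,\pi(\sigma)$, so $\mu(\tilde\sigma)\ge\rho\,\mu(\sigma)$.

The other vacant sites are unchanged, and each $\tilde\sigma$ has at most $2^\Delta$ preimages. Hence the conditional probability that $v$ is vacant is at most $\varepsilon$. Revealing the sites one at a time gives the domination. □

By the symmetry between the two signs, every link of $B$ has $Th_i\ge(1-\varepsilon)/2$, and $\pi(B^+)\ge(1-n^d\varepsilon)/2$. This proves (d) and the first assertion of (b).

Start from $B^+$ and put $T=\rho^{r/4}$. For $\|\omega\|$ to exceed $r$, a link must turn off in a state with $\|\omega\|\ge r$. Links turn off at total rate at most $n^d$. Lemma 6 and (C1) therefore give
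$$\Pr\{\|\omega(t)\|>r\text{ for some }t\le T\}\le n^dT\Big(\frac\varepsilon{2\varepsilon_0}\Big)^r\le\rho^{-r/4}. \tag{C2}$$

### 5. The starving links

Call a subset of $H$ *light* if it is contained in the last set of some sweep in $H$ of width at most $r$. Subsets of light sets are light. For $\omega\subseteq H$, let $C_v(\omega)$ be the component of $v$ in $H\setminus\omega$, taken to be empty if $v\in\omega$. Put
$$a=\varepsilon_0/\varepsilon,\qquad\eta=(2/a)^{1/(\Delta+1)}\le\rho^{-1/(2\Delta+2)}.$$
Call $v$ an *anchor* if $\Pr\{C_v(\omega)\text{ is light}\}\le\eta$ when $\omega$ is an $\varepsilon$-sample.

**Lemma 7:** There are more than $r$ anchors.

The proof combines a one-sided concentration argument of Talagrand [19, Section 2.3] with a branching exploration in the spirit of [20].

**Proof:** Suppose that the set $W$ of anchors has at most $r$ sites. Let $H'=H\setminus W$, and let $\zeta$ be an $\varepsilon_0$-sample of $H'$. We shall build a complete sweep in $H$ of width at most $4r$, contradicting Lemma 4.

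*The exploration.* Fix $v\in H'$. We examine sites of $H'$ one at a time, each at most once, and declare each one *kept* or *blocked*. Sites of $\zeta$ are always blocked. A blocked site outside $\zeta$ is called a *cut*.

The exploration runs in rounds. A round first examines a *seed*. It then examines, in a fixed order, the unexamined neighbors of the sites kept in that round, until there are none left. The first seed is $v$. Each later seed is an unexamined neighbor of a cut. The exploration stops when no such neighbor exists.

During a round, let $\psi$ be the probability that the set kept in this round turns out to be light, if each site examined from now on is blocked independently with probability $\varepsilon$. At the start of a round $\psi>\eta$. Indeed, the seed is not an anchor, and restricting to the unexamined sites of $H'$ only shrinks its component.

Let $\psi_b$ and $\psi_k$ be the values of $\psi$ after the next site is blocked or kept, respectively. Then
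$$\psi=\varepsilon\psi_b+(1-\varepsilon)\psi_k,\qquad\psi_k\le\psi_b.$$
If that site is outside $\zeta$, we cut it when $a\psi_k<\psi_b$, and keep it otherwise. This rule keeps $\psi$ positive. At the end of the round $\psi$ is $0$ or $1$, so it is $1$, and the set kept in the round is light.

*There are few cuts.* Let $N$ and $N'$ count the cuts made and the rounds started so far. We claim that $a^N\eta^{N'}/\psi$ is a supermartingale. Its initial value is $1$, with the convention $\psi=1$ before the first round.

Starting a round multiplies it by $\eta/\psi<1$. With $x=\psi_k/\psi_b$, examining a site multiplies it in expectation by
$$\big(\varepsilon+(1-\varepsilon)x\big)\big(\varepsilon_0+(1-\varepsilon_0)\min(1/x,a)\big).$$
This expression increases on $[0,1/a]$. On $[1/a,1]$ it equals
$$1+(1-x)\Big[\frac{\varepsilon(1-\varepsilon_0)}x-\varepsilon_0(1-\varepsilon)\Big].$$
This is at most $1$, because $\varepsilon/x\le\varepsilon_0$ and $\varepsilon\le\varepsilon_0$. The claim follows.

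At the end, $\psi=1$ and $N'\le1+\Delta N$. If $N\ge1$, the final value is thus at least $(a\eta^{\Delta+1})^N=2^N$. Hence $\Pr\{N\ge r\}\le2^{-r}$.

By (C1) and a union bound over $v$, and since $(n^d+1)2^{-r}<1$, we can fix $\zeta$ such that $\|\zeta\|\le r$ and every exploration makes fewer than $r$ cuts.

*The sweep.* Let $R$ be a component of $H'\setminus\zeta$, and run the exploration from one of its sites. Let $R^\circ$ be the resulting set of cuts. Every site of $R$ is kept or cut, and sites kept in different rounds are not adjacent. So every component of $R\setminus R^\circ$ is light. Call these components the *pieces* of $R$.

Treat the components $R$ one after another. Within $R$, treat the pieces one after another. For a piece $I$, take a sweep $S$ of width at most $r$ whose last set contains $I$. Append the sets $S(j)\cap I$, in order, to the sites already completed. After the last piece, add the sites of $R^\circ$ one at a time. After the last component, add the sites of $\zeta\cup W$ one at a time.

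This is a complete sweep in $H$. At each step its boundary is contained in
$$W\cup\zeta\cup R^\circ\cup\partial_HS(j),$$
for the current $R$ and $S(j)$. Its width is therefore at most $4r$. □

### 6. Completion of the proof

Let $v$ be an anchor and let $t\le T$. Outside the event in (C2), the set $S^-(t)$ is the last set of a sweep of width at most $r$. If $v^-$ is active at time $t$, then $C_v(\omega(t))\subseteq S^-(t)$, so $C_v(\omega(t))$ is light.

The event that $C_v(\omega)$ is light is increasing in $\omega$. By Lemma 6,
$$\Pr\{v^-\text{ is active at time }t\}\le\eta+\rho^{-r/4}\le\rho^{-1/(4\Delta+4)},$$
after increasing $\rho_0$ if necessary. Together with Lemma 7, this proves (b).

Finally, take $\rho_0\ge2^8$ so large that this probability is at most $\frac18$ and the equilibrium throughput of $v^-$ is at least $\frac38$. The state $B^+$ has the largest probability among at most $3^{n^d}$ states. So (2) gives
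$$\tfrac14\le3^{n^d/2}e^{-T/t_{\rm rel}},$$
and therefore
$$t_{\rm rel}\ge\frac{T}{2n^d}\ge2^{-r}\rho^{r/4}\ge\rho^{r/8}.$$
This proves (c). Since $r=\Theta(L^{d-q})$, all assertions of the theorem hold with a sufficiently small $\gamma=\gamma(d,p)$. □
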